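# How Width Removes the Information Loss of Encoders: Integer Limits and the Exact Boosting Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Silva et al. measure the expressiveness of a family of encoders by its worst-case mutual information loss (MIL). We ask what happens to this loss when $k$ encoders of the family are used side by side. Our first result shows that, for $M$ classes, the loss converges to $\log\min\{M,m\}$, where $m\in\{1,2,\ldots,\infty\}$ depends only on the family. Our second and main result gives the exact worst-case speed of convergence to zero. Suppose that every noiseless binary task can be solved from one encoder with error probability at most $p<1/2$. Then the loss decays with exponent at least $E_0(2/(M-1),p)$, where $E_0$ is Gallager's function for the binary symmetric channel. This exponent is optimal for every $p$ and $M$. The proof rests on a third result of independent interest: the optimal mean-square error exponent for estimating a real number over a binary symmetric channel with feedback is $E_0(2,p)$.

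## I. Introduction

An encoder $\eta$ maps an observation $X$ to a representation $U=\eta(X)$, from which a decoder predicts a class $Y$. Silva, Faraggi, Ramirez, Egaña and Pavez [1] show that the cross-entropy lost by this design is the MIL $I(X;Y|U)$. For a family of encoders, they consider the loss of its best member on the least favorable model [1, Sec. VIII-C]. If this quantity is positive, no learning scheme built on the family is universally consistent. They also show that it vanishes for the family of all finite quantizers.

A designer whose family has positive loss can make the encoder wider, by concatenating several members. Which part of the loss does this remove, and how fast?

For noiseless binary labels, this is the subject of boosting [2]–[4]. Boosting has been extended to many classes [5], to lists of classes [6], to general aggregation rules [7] and to regression [8]. To make the MIL small, however, the representation must determine a real-valued posterior to growing precision. Boosting each binary digit of the posterior separately takes width of order $\log^2(1/\epsilon)$ for loss $\epsilon$. The optimal rate is known for perfect quantizers, where $2^k$ cells give a worst-case loss of order $2^{-2k/(M-1)}$ [9], [10].

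For imperfect encoders, the problem turns out to be a search for a real parameter by questions with noisy answers [11]–[14]. The scheme of Burnashev and Zigangirov [12] has mean-square error exponent at least $\frac23E_0(1,p)$, and twice the channel capacity is an upper bound (see [14]). Merhav [15] bounds the corresponding exponents without feedback. In the related fixed-delay problem, Sahai [16] attains a bound expressed by $E_0$ on erasure channels and on channels with positive zero-error capacity, but not on the binary symmetric channel. To our knowledge, the exact exponent of noisy search has not been determined before.

### A. Contributions

Theorem 1 shows that the loss at infinite width is always the logarithm of an integer. Its proof adapts the list-boosting idea of [6].

Theorem 2 determines the worst-case exponent of the loss for every number of classes and every level of weakness. It recovers the exponent of [9], [10] at $p=0$.

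Theorem 3 determines the exponent of noisy search for squared error in every dimension. Its converse is a volume argument of the kind used by Berlekamp [17]. The new part is a strategy that attains this bound.

### B. Organization

Section II gives the definitions. Sections III, IV and V state and interpret the three theorems, and Section VI concludes. The proofs are in the Appendices.

## II. Preliminaries

Let $\mathcal X=\mathbb R^d$ and $\mathcal Y=[M]=\{1,\ldots,M\}$. A model is a joint law $\mu_{X,Y}$, and $a_x=\mu_{Y|X}(\cdot|x)$ is its posterior. An encoder is a measurable map on $\mathcal X$. Logarithms are natural.

### A. Structural Loss and Width

For $U=\eta(X)$, the MIL is the excess cross-entropy of the best decoder [1, Th. 4]:

$$I(X;Y|U)=H(Y|U)-H(Y|X)=\min_{b(\cdot)}\ \mathbb E\,D\big(a_X\,\|\,b(U)\big).\tag{1}$$

**Definition 1.** The *structural loss* of a nonempty family $\mathcal E$ of encoders is

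$$\delta_M(\mathcal E)=\sup_{\mu_{X,Y}}\ \inf_{\eta\in\mathcal E}\ I(X;Y|\eta(X)).$$

The family $\mathcal E^k$ of *width* $k$ consists of the maps $x\mapsto(\eta_1(x),\ldots,\eta_k(x))$ with all $\eta_i\in\mathcal E$.

The structural loss is the quantity written $\delta(\Theta)$ in [1]. Note that $\delta_M(\mathcal E^k)\le\log M$ is nonincreasing in $k$ and nondecreasing in $M$.

### B. Weak Families

**Definition 2.** The *weak error* of $\mathcal E$ is

$$p(\mathcal E)=\sup_{\mu_X,\,f}\ \inf_{\eta\in\mathcal E,\,g}\ \mathbb P\big(g(\eta(X))\ne f(X)\big),$$

where $f$ and $g$ are measurable binary functions.

The condition $p(\mathcal E)<1/2$ is the weak learning assumption of boosting, imposed on all noiseless binary tasks. The binary entropy of $t$ is at least $2\log2\cdot\min\{t,1-t\}$, so

$$p(\mathcal E)\le\delta_2(\mathcal E)/(2\log2).\tag{2}$$

### C. Gallager's Function

For $\rho>0$ and $0\le p<1/2$, we write [18]

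$$E_0(\rho,p)=\rho\log2-(1+\rho)\log\Big(p^{\frac1{1+\rho}}+(1-p)^{\frac1{1+\rho}}\Big)>0.$$

## III. The Loss at Infinite Width

We first identify the part of the loss that no width can remove.

**THEOREM 1.** *For every family $\mathcal E$ there is $m\in\{1,2,\ldots,\infty\}$ such that, for all $M$,*

$$\lim_{k\to\infty}\delta_M(\mathcal E^k)=\log\min\{M,m\}.$$

(See Appendix A for the proof.)

Remarks on Theorem 1:

i) Every value of $m$ occurs, as a single $m$-to-one encoder shows. At infinite width, every family therefore has the structural loss of an encoder that confuses exactly $m$ inputs.

ii) For two classes, the limit is either $0$ or $\log2$.

iii) Separating points does not force $m=1$. Indicators of half-lines separate the points of $\mathbb R$, but have $m=\infty$. Indeed, $k$ of them retain almost nothing about a label that cycles through the classes fast enough.

## IV. The Exact Rate for Weak Families

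We next determine how fast the loss of a weak family vanishes.

**THEOREM 2.** *Let $0\le p<1/2$.*

*i) If $p(\mathcal E)\le p$, then for every $M\ge2$,*

$$\delta_M(\mathcal E^k)\le\exp\Big(-k\,E_0\big(\tfrac2{M-1},p\big)+o(k)\Big),$$

*where the $o(k)$ term depends only on $k$, $p$ and $M$.*

*ii) There is a countable family $\mathcal E$ of binary encoders with $p(\mathcal E)\le p$ such that, for all $M\ge2$ and $k\ge1$,*

$$\delta_M(\mathcal E^k)\ge\frac1{16M^2(k+1)^3}\exp\Big(-k\,E_0\big(\tfrac2{M-1},p\big)\Big).$$

(See Appendix B for the proof.)

Applying (2) and Theorem 2 to $\mathcal E^{k_0}$ rules out slow convergence.

**COROLLARY 1.** *If $\delta_2(\mathcal E^{k_0})<\log2$ for some $k_0$, then $\delta_M(\mathcal E^k)$ tends to zero exponentially fast for every $M$. In particular, this holds whenever $m=1$ in Theorem 1.*

Interpretation of Theorem 2:

i) The hypothesis involves only noiseless binary tasks. The conclusion covers every model, with any label noise and any number of classes.

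ii) If $p=\frac12-\gamma$, the exponent is $4\gamma^2/(M+1)+O(\gamma^4)$. Letting $\epsilon\to0$ and then $\gamma\to0$, the width that guarantees loss $\epsilon$ is asymptotic to

$$\frac{M+1}{4\gamma^2}\log\frac1\epsilon.$$

iii) Classical boosting reduces the error on a noiseless binary label with exponent about $2\gamma^2$ [3]. The whole posterior of a noisy binary label can thus be recovered with two thirds of that exponent.

## V. The Noisy Search Analogy

A target $V\in[0,1]^n$ has a known prior. We ask $k$ binary questions about $V$, each chosen after hearing the earlier answers. Each answer is flipped independently with probability $p$. We then announce an estimate $\hat V\in[0,1]^n$. Equivalently, $V$ is sent over $k$ uses of a binary symmetric channel with feedback. Define

$$\mathcal R_k(n,r,p)=\sup_{\text{priors}}\ \inf_{\text{strategies}}\ \mathbb E\|V-\hat V\|_\infty^r.$$

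**THEOREM 3.** *For $0<p<1/2$ and $0<r\le2n$,*

$$\lim_{k\to\infty}-\frac1k\log\mathcal R_k(n,r,p)=E_0(r/n,p).$$

*The same limit holds when the prior is fixed to be uniform.*

(See Appendix C for the proof.)

Interpretation of Theorem 3:

i) The optimal mean-square error for a uniform real number is

$$\Big(\tfrac14\big(p^{1/3}+(1-p)^{1/3}\big)^3\Big)^{k+o(k)}.$$

For $p=\frac12-\gamma$ with $\gamma$ small, its exponent is about $\frac43\gamma^2$. The two bounds quoted in Section I give $\frac23\gamma^2$ and $4\gamma^2$.

ii) The difficulty is to keep checking the leading digits of $V$ while learning new digits at the full rate. Our strategy uses three kinds of question. One refines the current cell, one checks it, and a slightly unbalanced one does both.

iii) Some restriction on $r/n$ is necessary. With three possible targets, the error exponent is $-\log\big(p^{1/3}(1-p)^{2/3}+p^{2/3}(1-p)^{1/3}\big)$ [17]. This is smaller than $E_0(\rho,p)$ for large $\rho$.

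## VI. Summary and Discussion

Width reduces the structural loss of [1] to the logarithm of an integer. When that limit is zero, it is approached exponentially fast, and Gallager's function gives the worst-case exponent.

Like the structural loss itself, these results concern expressiveness over all models. They do not bound the amount of data needed to find the encoders. Three questions remain open: the size of the $o(k)$ term, the rate of convergence when $m\ge2$, and the exact exponent when $\delta_2(\mathcal E)$ is prescribed in place of $p(\mathcal E)$.

## Appendix A: Proof of Theorem 1

Write $\delta_M^\infty=\lim_k\delta_M(\mathcal E^k)$. It suffices to prove that, for every integer $m\ge1$,

$$\delta_{m+1}^\infty<\log(m+1)\quad\Longrightarrow\quad\delta_M^\infty\le\log m\ \text{ for all }M.\tag{3}$$

Indeed, let $m$ be the least integer satisfying the hypothesis, or $\infty$ if there is none. Minimality gives $\delta_M^\infty=\log M$ for $M\le m$. Monotonicity and (3) give $\delta_M^\infty=\log m$ for $M\ge m$.

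Replacing $\mathcal E$ by some $\mathcal E^{k_0}$ does not change the limits. We may therefore assume that

$$\delta_{m+1}(\mathcal E)<r_0(m+1)\log(m+1)\quad\text{for some }r_0<\tfrac1{m+1}.$$

*Step 1: excluding one label.* Let $Y=f(X)\in[m+1]$, with any law for $X$. A distribution on $[m+1]$ with smallest entry $t$ is a mixture that gives weight $(m+1)t$ to the uniform law. Its entropy is therefore at least $t(m+1)\log(m+1)$. Hence there is $\eta\in\mathcal E$ for which the least likely label $g(\eta(X))$ satisfies $\mathbb P(g(\eta(X))=Y)\le r_0$.

Apply this repeatedly. Let $n_t(x)$ count the rounds $i\le t$ in which $g_i(\eta_i(x))=f(x)$. In round $t+1$, reweight the law of $X$ by $e^{\lambda n_t(x)}$. This gives $\mathbb Ee^{\lambda n_t(X)}\le(1+r_0(e^\lambda-1))^t$, and so

$$\mathbb P\Big(n_t(X)\ge\frac t{m+1}\Big)\le\Big(e^{-\lambda/(m+1)}\big(1+r_0(e^\lambda-1)\big)\Big)^t.$$

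For small $\lambda>0$ the right side tends to zero. The label named most often is named at least $t/(m+1)$ times. It therefore differs from $Y$ with probability tending to one, uniformly in the model.

*Step 2: lists of size $m$.* Let $Z\in[N]$ be a function of $X$, with $N>m$. For each $S\subset[N]$ of size $m+1$, apply Step 1 to the label that equals $Z$ if $Z\in S$ and $\min S$ otherwise. Let $U$ concatenate all the encoders obtained.

From $U$ we can strike out one element of each $S$, so at most $m$ elements of $[N]$ survive. The probability that $Z$ is struck out tends to zero as $t\to\infty$. Fano's inequality for lists gives $H(Z|U)\le\log m+o(1)$, uniformly in the model for fixed $N$.

*Step 3: general models.* Fix $\epsilon>0$. Partition the probability simplex on $[M]$ into $N=N(M,\epsilon)>m$ cells of small diameter, and let $Z$ be the cell of $a_X$. By uniform continuity of entropy, we can ensure $I(X;Y|Z)\le\epsilon$ for every model. Then

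$$I(X;Y|U)=I(Z;Y|U)+I(X;Y|Z,U)\le H(Z|U)+\epsilon.$$

Step 2 now proves (3). ∎

## Appendix B: Proof of Theorem 2

### A. Preliminaries

The first lemma says that a weak family can imitate the channel exactly. It is a form of the minimax view of boosting [4].

**LEMMA 1.** *Let $p(\mathcal E)<p<1/2$, and let $V$ be a function of $X$ with finitely many values. Fix a strategy of $k$ questions about $V$. There is a random tuple $(h_1,\ldots,h_k)$, independent of $X$ and with finitely many values, such that:*

- *each $h_t$ has the form $g_t\circ\eta_t$ with $\eta_t\in\mathcal E$;*
- *$(V,h_1(X),\ldots,h_k(X))$ has the joint law of the target and the answers at noise level $p$.*

*Proof.* Write answers as $\pm1$, and suppose $h_1,\ldots,h_{t-1}$ have been drawn. Let $C_1,\ldots,C_L$ be the level sets of $(V,h_1,\ldots,h_{t-1})$ that have positive $\mu_X$-measure. On $C_i$, the next question has a constant correct answer $b_i$.

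To each $h=g\circ\eta$ associate the vector $e(h)=(\mathbb E[h(X)\mid X\in C_i])_{i\le L}$. Given $w\in\mathbb R^L$ with $\|w\|_1=1$, apply Definition 2 to the law $\sum_i|w_i|\,\mu_X(\cdot|C_i)$, with label $\operatorname{sign}w_i$ on $C_i$. This gives

$$\sup_h\ \langle w,e(h)\rangle\ge1-2p(\mathcal E).$$

By separation, the closed convex hull of the vectors $e(h)$ contains the cube of radius $1-2p(\mathcal E)$ centered at zero. The point $(1-2p)b$ is interior to this cube, so it is a finite convex combination of these vectors. Draw $h_t$ according to that combination. Conditionally on each $C_i$, the answer $h_t(X)$ is then wrong with probability exactly $p$. ∎

The second lemma is a version of the volume bound of [17].

**LEMMA 2.** *Let $V$ be uniform on $[0,1]^n$ and let $\Xi$ be any random element. Let $\xi\in\{0,1\}^k$ have i.i.d. Bernoulli$(p)$ entries and be independent of $(V,\Xi)$. Suppose $U=u(V,\Xi,\xi)\in\{0,1\}^k$ is one-to-one in $\xi$. Then, with $\rho=r/n$, every estimator satisfies*

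$$\mathbb E\|V-\hat V(U)\|_\infty^r\ge2^{-1-r-\rho}(k+1)^{-1-\rho}e^{-kE_0(\rho,p)}.$$

*Proof.* By injectivity,

$$\sum_{z\in\{0,1\}^k}\mathbb P\big(\|V-\hat V(u(V,\Xi,z))\|_\infty\le\Delta\big)\le\sum_{u\in\{0,1\}^k}\mathbb P\big(\|V-\hat V(u)\|_\infty\le\Delta\big)\le2^k(2\Delta)^n.$$

Fix $j$, and choose $\Delta$ so that the right side equals $\frac12\binom kj$. Put $s=1/(1+\rho)$. The noise strings of weight $j$ then contribute at least

$$\tfrac12\tbinom kj\,p^j(1-p)^{k-j}\Delta^r=2^{-1-r-\rho}\,2^{-k\rho}\Big[\tbinom kj\,p^{sj}(1-p)^{s(k-j)}\Big]^{1+\rho}$$

to the risk. For some $j$, the bracket is at least $(p^s+(1-p)^s)^k/(k+1)$. ∎

### B. Proof of Part i)

Fix $p'\in(p,1/2)$. Put $n=M-1$ and $\epsilon=e^{-kE_0(2/n,p')}$. Spherical coordinates give a map $\phi$ from $[0,1]^n$ onto the nonnegative unit vectors of $\mathbb R^M$, with $\|\phi(v)-\phi(v')\|_2\le L_M\|v-v'\|_\infty$.

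Given a model, choose a function $V$ of $X$ with finitely many values such that $\|\sqrt{a_X}-\phi(V)\|_2^2\le\epsilon$. Apply Lemma 1 to a nearly optimal search strategy for $V$, and keep the best realization of the tuple. This gives an encoder in $\mathcal E^k$, with output $U$, and an estimate $\hat V(U)$ such that

$$\mathbb E\|V-\hat V\|_\infty^2\le\mathcal R_k(n,2,p')+\epsilon.$$

Let $b$ be the probability vector with $\sqrt b=\phi(\hat V)$, and let $b'=(1-\epsilon)b+\epsilon/M$. Then $\|\sqrt b-\sqrt{b'}\|_2^2\le\|b-b'\|_1\le2\epsilon$.

For $0\le t\le M/\epsilon$ we have

$$t\log t-t+1\le\big(5+4\log(M/\epsilon)\big)(\sqrt t-1)^2.$$

For $t\le4$, this holds because $\log t\le2(\sqrt t-1)$ bounds the left side by $(2\sqrt t+1)(\sqrt t-1)^2$. For $t\ge4$, it holds because $t\le4(\sqrt t-1)^2$.

Taking $t=a_X(y)/b'(y)$ and using (1), we obtain

$$I(X;Y|U)\le3\big(5+4\log(M/\epsilon)\big)\Big(3\epsilon+L_M^2\big(\mathcal R_k(n,2,p')+\epsilon\big)\Big).$$

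The right side depends on neither the model nor the family. By Theorem 3, it equals $\exp(-kE_0(2/n,p')+o(k))$. Letting $p'\downarrow p$ proves the claim. ∎

### C. Proof of Part ii)

*The family.* Let $\Omega=\{0,1\}^{\mathbb N}\times\{0,1\}^{\mathbb N}$, with points $(\omega,\xi)$. Call a binary function of finitely many coordinates a cylinder function. List these as $f_1,f_2,\ldots$ so that each occurs infinitely often and $f_j$ does not depend on $\xi_j,\xi_{j+1},\ldots$. The second requirement can be met by inserting copies of the zero function. Define

$$\eta_j=f_j\oplus\xi_j.$$

Let $\Omega_0$ be the set of points at which, for every cylinder function $f$, the bits $(\xi_j)_{j:f_j=f}$ have limiting frequency $p$. This is an uncountable Borel set, so it is Borel isomorphic to $\mathbb R^d$ [19, Th. 15.6]. We identify the two spaces and take $\mathcal E=\{\eta_j:j\ge1\}$.

*The family is weak.* Fix a law on $\Omega_0$ and a noiseless binary label. Outside a set of arbitrarily small probability, the label agrees with some cylinder function $f$. By bounded convergence, the averages of $\mathbb P(\xi_j=1)$ along $\{j:f_j=f\}$ tend to $p$. Hence $p(\mathcal E)\le p$.

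*A hard model.* Let the bits of $\omega$ be fair and those of $\xi$ be Bernoulli$(p)$, all independent. This law is carried by $\Omega_0$. Split $\omega$ into $M-1$ binary expansions to obtain a uniform $V\in[0,1]^{M-1}$. Set $a_X(y)=V_y/M$ for $y<M$, and give the remaining probability to $y=M$.

Adding encoders cannot increase the loss, so it suffices to consider $U=(\eta_{j_1},\ldots,\eta_{j_k})$ with $j_1<\cdots<j_k$. With all other coordinates fixed, the map $(\xi_{j_1},\ldots,\xi_{j_k})\mapsto U$ is triangular and one-to-one. By Pinsker's inequality,

$$I(X;Y|U)\ge2M^{-2}\,\mathbb E\big\|V-\mathbb E[V|U]\big\|_\infty^2.$$

Lemma 2, with $r=2$ and $\rho=2/(M-1)\le2$, gives the stated bound. ∎

## Appendix C: Proof of Theorem 3

For a fixed target and strategy, the answers determine the noise. Lemma 2 therefore gives the converse, already for the uniform prior. It remains to construct a strategy.

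The construction uses three known ideas: tilting the posterior in feedback coding [20], Gallager's bound for decoding to a list of size two [18], and protecting a special message with a constant codeword [21].

### A. Preliminaries

Put $\rho=r/n\le2$, $s=1/(1+\rho)\in[\frac13,1)$ and $q=1-p$. Let

$$\kappa=e^{-E_0(\rho,p)}=2\Big(\frac{p^s+q^s}2\Big)^{1/s}.$$

Let $W(y|b)$ equal $q$ if $y=b$ and $p$ otherwise. For $\beta\in[0,\frac12]$ and $y\in\{0,1\}$, define

$$\begin{aligned}\nu_y&=(1-\beta)W(y|0)+\beta W(y|1),\\ \sigma_y&=\big((1-\beta)W(y|0)^s+\beta W(y|1)^s\big)^{1/s},\\ \tau_y&=\nu_y^{1/4}\,W(y|1)^{3/4}.\end{aligned}$$

After answer $y$, our measure of uncertainty inside the current cell will be multiplied by about $\sigma_y$. Our measure of the risk that the cell is wrong will be multiplied by about $\tau_y$. The following three lemmas are proved in Appendix D.

**LEMMA 3.** *Let $G_\beta(\lambda)=\sum_y\sigma_y^{1-\lambda}\tau_y^\lambda$, and set*

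$$(\lambda_0,\lambda_1,\lambda_2,\lambda_3)=\big(0,\tfrac4{27},\tfrac13,1\big),\qquad(\beta_1,\beta_2,\beta_3)=\big(\tfrac12,\tfrac25,0\big).$$

*Then $G_{\beta_i}(\lambda_{i-1})\le\kappa$ and $G_{\beta_i}(\lambda_i)\le\kappa$ for $i=1,2,3$.*

**LEMMA 4.** *For every $\epsilon\in(0,1)$ there are $K\ge1$ and a concave function $F$ on $[0,\infty)^2$, nondecreasing in each variable and homogeneous of degree one, such that*

$$S+T\le F(S,T)\le KS+(1+\epsilon)T.\tag{4}$$

*Moreover, for each $(S,T)$, some $\beta\in\{\frac12,\frac25,0\}$ satisfies*

$$\sum_yF(\sigma_yS,\tau_yT)\le(1+\epsilon)\,\kappa\,F(S,T).\tag{5}$$

For $w\in[0,\infty)^N$ with $N\ge2$, and for $0<\alpha\le1$, define

$$P(w)=\sum_{a<b<c}w_aw_bw_c+\alpha\sum_{a\ne b}w_a^2w_b+\alpha^2\sum_aw_a^3.$$

Expanding the cube shows that

$$\frac{\alpha^2}6\Big(\sum_aw_a\Big)^3\le P(w)\le\Big(\sum_aw_a\Big)^3.\tag{6}$$

**LEMMA 5.** *Let $R\ge1$, $\alpha=\epsilon/R$ and $\beta\in\{\frac12,\frac25,0\}$. Suppose $w_1\ge\cdots\ge w_N$ and $w_1\le R\sum_{a\ge2}w_a$. Let $b_1,\ldots,b_N$ be Bernoulli$(\beta)$ bits such that $b_1b_2=0$ and $(b_1,b_2),b_3,\ldots,b_N$ are independent. Then, for all $x_0,x_1>0$,*

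$$\mathbb E\,P\big((w_ax_{b_a})_a\big)\le(1+128\epsilon)\big((1-\beta)x_0+\beta x_1\big)^3P(w).$$

### B. The Potential

Fix $J\ge1$ and $\epsilon\in(0,1)$. For an integer $Q\ge2$, divide $[0,1]^n$ into $N=Q^n$ equal cubes, and repeat this to depth $J$. The cubes form a tree. Let $Z$ be the leaf containing $V$.

Take $F$ and $K$ from Lemma 4, and set

$$\Gamma=\frac{8K}\epsilon,\qquad R=\Big(\frac{(8\Gamma)^3}\epsilon\Big)^4,\qquad\alpha=\frac\epsilon R,\qquad c_j=\Big(\frac{\alpha^2}{2KN^\rho}\Big)^j.$$

The constants $K$, $\Gamma$, $R$ and $\alpha$ do not depend on $N$.

Let $\pi$ be a finite measure on the leaves, which will be an unnormalized posterior. For a node $u$, let $\pi_u$ be its mass and let $w_u=\pi_u^s$. For a node $v$ of depth $j$, let $v_0,\ldots,v_j=v$ be its path from the root. For $1\le i\le j$, put

$$A_i=\pi_{v_i},\qquad B_i=\Big(\sum_{u\text{ sibling of }v_i}w_u\Big)^{1/s},$$

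where the siblings exclude $v_i$ itself. Since $s\le1$, the number $B_i$ is at least the total mass of these siblings. Define

$$S_v=c_j\,P\big((w_u)_{u\text{ child of }v}\big)^{1/(3s)},\qquad T_v=\Gamma\sum_{i=1}^jc_{i-1}(A_i+B_i)^{1/4}B_i^{3/4},$$

with $S_v=0$ when $v$ is a leaf. The potential is

$$\Phi(\pi)=\min_vF(S_v,T_v).$$

### C. Main Argument

*Step 1: a good node nearly attains the minimum.* Call $v$ *good* if both of the following hold:

- (a) $B_i\le\epsilon A_i$ for all $1\le i\le j$.
- (b) Either $v$ is a leaf, or the weights $w_1\ge\cdots\ge w_N$ of its children satisfy $w_1\le R\sum_{a\ge2}w_a$.

We claim that some good node satisfies

$$F(S_v,T_v)\le(1+\epsilon)^{J+1}\Phi(\pi).\tag{7}$$

Start from a minimizer $v$. If (a) fails, let $i$ be the first index at which it fails, and move to $v'=v_{i-1}$. This node satisfies (a). By (6) and $1/s\le3$,

$$KS_{v'}\le Kc_{i-1}(A_i^s+B_i^s)^{1/s}\le\Gamma c_{i-1}B_i\le T_v-T_{v'}.$$

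Thus (4) gives $F(S_{v'},T_{v'})\le(1+\epsilon)F(S_v,T_v)$.

Now suppose a node $v$ of depth $j$ satisfies (a) but not (b). Move to its heaviest child $v'$, and write $A=A_{j+1}$ and $B=B_{j+1}$. Then $B/A<R^{-1/s}\le\epsilon$, so $v'$ satisfies (a). The second and third sums in $P$ give

$$S_v\ge c_j\alpha^{1/(3s)}A^{2/3}B^{1/3},\qquad S_v\ge c_j\alpha^2A.$$

Since $\alpha R^{5/4}=(8\Gamma)^3$, the first bound yields

$$T_{v'}-T_v\le2\Gamma c_jA^{2/3}B^{1/3}(B/A)^{5/12}\le2\Gamma(\alpha R^{5/4})^{-1/(3s)}S_v\le S_v/4.$$

By (6), Hölder's inequality and the second bound,

$$KS_{v'}\le Kc_{j+1}N^\rho A\le S_v/2.$$

Again (4) gives $F(S_{v'},T_{v'})\le(1+\epsilon)F(S_v,T_v)$. We reach a good node after at most one upward move and $J$ downward moves, which proves (7).

*Step 2: one question contracts the potential.* Let $v$ be a good node satisfying (7). Choose $\beta$ as in (5) for $(S_v,T_v)$. Define a random question $f$ on the leaves as follows:

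- Outside $v$, the correct answer is $1$.
- On the child of $v$ with the $a$-th largest weight, it is the bit $b_a$ of Lemma 5.
- If $v$ is itself a leaf, its correct answer is a Bernoulli$(\beta)$ bit.

After answer $y$, the measure becomes $\pi^y(z)=\pi(z)W(y|f(z))$. The expectations below are over $f$, with $y$ fixed.

Apply Lemma 5 with $x_b=W(y|b)^s$. Since $1/(3s)\le1$, Jensen's inequality gives

$$\mathbb E\,S_v(\pi^y)\le(1+128\epsilon)\,\sigma_yS_v.\tag{8}$$

Each $B_i$ is multiplied by exactly $W(y|1)$. By (a), we have $A_i-\pi_v+B_i\le\sum_{l\ge i}B_l\le J\epsilon A_i$. Since $\nu_y\ge p$, it follows that

$$\mathbb E\big[(A_i+B_i)(\pi^y)\big]=\nu_y\pi_v+W(y|1)(A_i-\pi_v+B_i)\le(1+J\epsilon/p)\,\nu_yA_i.$$

Jensen's inequality now gives

$$\mathbb E\,T_v(\pi^y)\le(1+J\epsilon/p)\,\tau_yT_v.\tag{9}$$

Bound $\Phi(\pi^y)$ by the value of $F$ at the same node $v$. Then use the concavity, monotonicity and homogeneity of $F$, together with (8), (9), (5) and (7). We conclude that some realization of $f$ satisfies

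$$\sum_y\Phi(\pi^y)\le\kappa_\epsilon\Phi(\pi),\qquad\kappa_\epsilon=(1+128\epsilon)(1+J\epsilon/p)(1+\epsilon)^{J+2}\kappa.\tag{10}$$

The strategy asks such a question at every step.

*Step 3: the potential bounds the risk.* At the end, choose $\hat V$ in a node $v$ that minimizes the potential, and let $j$ be its depth. A target in a sibling of $v_i$ has loss at most $Q^{-r(i-1)}=N^{-\rho(i-1)}$. A target in $v$ has loss at most $N^{-\rho j}$.

If $j<J$, then (6) gives $S_v\ge c_j\alpha^2\pi_v/6$. Also $T_v\ge\sum_ic_{i-1}B_i$. The loss integrated against $\pi$ is therefore at most

$$N^{-\rho J}\|\pi\|_1+C\,\Phi(\pi),\qquad C=6\alpha^{-2}(2K/\alpha^2)^J.$$

Initially $\pi$ is the law of $Z$. Evaluating $F$ at the root gives $\Phi(\pi)\le KN^\rho$. Summing over all answer strings and using (10), we obtain, for every prior,

$$\mathbb E\|V-\hat V\|_\infty^r\le N^{-\rho J}+CKN^\rho\kappa_\epsilon^k.$$

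*Step 4: choice of the grid.* Take $Q=\lceil\kappa^{-k/(rJ)}\rceil$. Then $N^{-\rho J}\le\kappa^k$ and $N^\rho\le2^r\kappa^{-k/J}$. Since $C$ and $K$ do not depend on $N$,

$$\limsup_{k\to\infty}\frac1k\log\mathcal R_k(n,r,p)\le\log\kappa_\epsilon-\frac1J\log\kappa.$$

Let $\epsilon\to0$ and then $J\to\infty$. The right side tends to $\log\kappa=-E_0(\rho,p)$. ∎

## Appendix D: Supporting Results

### A. Proof of Lemma 3

Put $h=\frac12\log(q/p)$ and $L=\log\cosh$, so that $\kappa=2\sqrt{pq}\,\cosh(sh)^{1/s}$. Each inequality between values of $L$ below is an equality at $h=0$, so it suffices to compare derivatives in $h$. We use throughout that $\tanh$ is concave on $[0,\infty)$ and that $s\ge\frac13$.

For $\beta=0$, we have $G_0(\frac13)=G_0(1)=2\sqrt{pq}\cosh(h/2)$. The required inequality $L(h/2)\le L(sh)/s$ follows from

$$\tfrac12\tanh(h/2)\le\tanh(h/4)\le\tanh(sh).$$

For the other values of $\beta$, we use

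$$(1-\beta)e^{\pm t}+\beta e^{\mp t}=\cosh t\,\big(1\pm(1-2\beta)\tanh t\big)\le\cosh t\;e^{\pm(1-2\beta)\tanh t}.$$

Applying this to $\sigma_y$ and $\nu_y$ gives

$$G_\beta(\lambda)\le2\sqrt{pq}\,\cosh(sh)^{(1-\lambda)/s}\cosh(h)^{\lambda/4}\cosh\big(\tfrac{3\lambda}4h-\Delta\big),$$

where

$$\Delta=(1-2\beta)\Big(\frac{1-\lambda}s\tanh(sh)+\frac\lambda4\tanh h\Big).$$

It therefore suffices to prove

$$L\big(\tfrac{3\lambda}4h-\Delta\big)+\tfrac\lambda4L(h)\le\tfrac\lambda sL(sh).\tag{11}$$

*Case $\lambda=0$ and $\beta=\frac12$.* Both sides vanish.

*Case $\lambda=\frac4{27}$ and $\beta\in\{\frac12,\frac25\}$.* Here $0\le\Delta\le h/5$, so the first term of (11) is at most $L(h/9)$. After this replacement, the comparison of derivatives reads

$$\tfrac34\tanh(h/9)+\tfrac14\tanh h\le\tanh(sh).$$

By concavity, the left side is at most $\tanh(h/3)$.

*Case $\lambda=\frac13$ and $\beta=\frac25$.* Put $t=\tanh(sh)$, $u=1-t^2$ and $x=h/4-\Delta$. The derivative of $\Delta$ satisfies $\frac2{15}u\le\Delta'\le\frac3{20}$, so $x\ge0$. Since $t\le sh$,

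$$x\le\frac1s\Big(\frac{sh}4-\frac{2t}{15}\Big)\le\frac{3sh}4-\frac{2t}5\le sh-\frac t2.$$

The tangent line to $\tanh$ at $sh$ then gives $\tanh x\le t(1-u/2)$. Also,

$$\tanh h\le\tanh(3sh)=t\Big(1+\frac{2u}{1+3t^2}\Big)\le t(1+2u).$$

Twelve times the derivative of the left side of (11) is thus

$$(3-12\Delta')\tanh x+\tanh h\le t\Big[\big(3-\tfrac85u\big)\big(1-\tfrac u2\big)+1+2u\Big]=t\Big[4-\tfrac{11}{10}u+\tfrac45u^2\Big]\le4t.$$

Twelve times the derivative of the right side is $4t$. ∎

### B. Proof of Lemma 4

For a large constant $\Lambda>1$, let

$$F(S,T)=\sum_{i=0}^3\Lambda^{\lambda_i(1-\lambda_i)}S^{1-\lambda_i}T^{\lambda_i},$$

where the first term is $S$ and the last is $T$. Each term is concave, nondecreasing and homogeneous of degree one. Young's inequality, applied to the two middle terms, gives (4).

If $T=0$, then (5) holds with $\beta=\frac12$. If $S=0$, it holds with $\beta=0$. Otherwise, write $T/S=\Lambda^{2\lambda^*-1}$. The $i$-th term of $F$ is then proportional to $\Lambda^{-(\lambda_i-\lambda^*)^2}$.

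Choose $i$ so that $[\lambda_{i-1},\lambda_i]$ contains the point of $[0,1]$ nearest to $\lambda^*$, and take $\beta=\beta_i$. Consecutive values $\lambda_l$ differ by at least $\frac4{27}$. Hence each of the two terms with index outside $\{i-1,i\}$ is at most $\Lambda^{-(4/27)^2}F(S,T)$.

On the left of (5), the $l$-th term of $F$ is multiplied by $G_\beta(\lambda_l)$. By Lemma 3, this factor is at most $\kappa$ for $l\in\{i-1,i\}$. It is at most $1$ for every $l$, by $\sigma_y\le\nu_y$ and Hölder's inequality. So (5) holds as soon as $2\Lambda^{-(4/27)^2}\le\epsilon\kappa$. ∎

### C. Proof of Lemma 5

The case $\beta=0$ is immediate. Otherwise, put $\bar x=(1-\beta)x_0+\beta x_1$. Direct expansion gives

$$\bar x^2-\mathbb E[x_{b_1}x_{b_2}]=\beta^2(x_0-x_1)^2,$$

$$\bar x^3-\mathbb E[x_{b_1}^2x_{b_2}]=\beta(x_0-x_1)^2\big((3\beta-1-\beta^2)x_0+\beta^2x_1\big).$$

Both are nonnegative for $\beta\in\{\frac25,\frac12\}$. Every monomial with three distinct indices is therefore multiplied in expectation by at most $\bar x^3$. The same holds for $w_1^2w_2$ and, by symmetry, for $w_1w_2^2$.

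Each remaining monomial is multiplied by at most $(5/2)^3\bar x^3\le16\bar x^3$. It suffices to show that these monomials contribute at most $8\epsilon P(w)$ to $P(w)$.

Write $\Sigma_i=\sum_{a\ge i}w_a$, so that $\Sigma_1\le2R\Sigma_2$. The remaining part of the second sum in $P$ is at most

$$2\alpha w_1\Sigma_1\Sigma_3\le4\epsilon\,w_1\Sigma_2\Sigma_3\le8\epsilon\,w_1\sum_{2\le a<b}w_aw_b.$$

This is at most $8\epsilon$ times the first sum in $P$. The third sum is at most

$$\alpha^2w_1^2\Sigma_1\le2\epsilon\,\alpha w_1^2\Sigma_2,$$

which is at most $2\epsilon$ times the second sum. ∎
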